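\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm,right=2.5cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Th}{\mathcal T_h}
\newcommand{\nloc}{n_{\mathrm{loc}}}

\begin{document}

\title[A short proof of the sparse network representation]{A short proof of the sparse neural network representation of Lagrange finite element functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hao, Huang and Yi showed that every Lagrange finite element function on a simplicial mesh, in any dimension and of any degree, is computed exactly by a sparsely connected network with one block per element and with ReLU, ReLU-power and threshold activations. We give a short, self-contained proof. Rectified barycentric coordinates are the homogeneous coordinates of a point of the element, and this yields both the local value and the element indicator. A point shared by several elements is assigned to the first of them by a subtraction in the last hidden layer. The proof needs no formula for the Lagrange basis, no multiplication module, no averaging and no decomposition of the mesh into faces. The nodal values enter as weights after an affine rescaling, which the output layer undoes. The network has the original sequence of layers, and its power layers are narrower.
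\end{abstract}

\maketitle

\section{Introduction}

A universal approximation theorem says that a large enough network comes close to a given function. For a finite element function one can ask for more: a network that equals it at every point, and whose size and connections can be read off from the mesh. Finite element error estimates then apply to the network unchanged. An element-by-element construction has three tasks. It must evaluate a polynomial, decide whether a point lies in an element, and count only once a point that lies in several elements.

Exact representations have been obtained along two lines. The first works with global basis functions. He, Li, Xu and Zheng \cite{HLXZ} represented linear elements by ReLU networks, and Longo et al.\ \cite{Longo} removed the convexity assumption on vertex patches from the resulting size bounds. Products of hat functions then give all higher degrees \cite{HeXu,OS}. The depth of these networks depends on the patches and on the degree. More recently, Hu and Xu \cite{HuXu} reached three hidden layers with continuous activations, by way of the two-layer theorem of Brunck et al.\ \cite{Brunck}.

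The second line localizes with a threshold activation, as was already done in \cite{Longo}. Hao, Huang and Yi \cite{HHY} proved that a Lagrange function of degree $p$ on a mesh of $c$ simplices in $\R^d$ is represented pointwise by a network with the architecture
\begin{equation}\label{eq:arch}
N^{(p)}_{\mathrm{nn}}=\bigl[d,\ (c(d+1),\sigma_1),\ (c\,2^p\nloc,\sigma_p),\ c\,\nloc,\ (2c,\sigma_c),\ (4c,\sigma_2),\ 1\bigr].
\end{equation}
Here $\nloc=\binom{p+d}{d}$, $\sigma_p=\mathrm{ReLU}^p$, and $\sigma_c$ is a threshold. For $p=1$ the second and third hidden layers are omitted. Their proof factors each basis function into affine terms, multiplies these with a module of $2^p$ neurons, and recovers the element indicator from the Vandermonde convolution. It then divides the indicators by their sum, an operation additional to the layers in \eqref{eq:arch}, and applies a second multiplication module. Hu, Jin and Xu \cite{HJX} need only two hidden layers, in a different architecture, and expand polynomials in powers of affine functions. To obtain the correct values on shared faces they use either a separate expansion on every relatively open subsimplex \cite[Theorem~8]{HJX}, or a half-open decomposition when the mesh admits one \cite[Theorem~12]{HJX}. The short argument in \cite[Proposition~5.3]{HuXu} likewise treats the relatively open cells of every dimension separately.

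This note proves the theorem of \cite{HHY} (Propositions 2.1 and 2.3 there) for all $d,p\ge1$ and all finite simplicial meshes. There are two simplifications.
\begin{enumerate}
\item We read the output of the first layer as the homogeneous coordinates of a point of the element. The local basis functions become homogeneous polynomials of nonnegative inputs, which one $\sigma_p$ layer computes. The indicator then follows from the fact that the basis sums to one. The factorization, the $2^p$-neuron module and the Vandermonde convolution all disappear.
\item We subtract from each element indicator those of the earlier neighbors. The result is $1$ for the first element containing the point and at most $0$ for all others, so the rectifier in the last hidden layer switches the others off. This replaces the division and multiplication of \cite{HHY}, and it makes the lower-dimensional cells of \cite{HJX,HuXu} unnecessary.
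\end{enumerate}
As a by-product, the widths $c\,2^p\nloc$ and $4c$ drop to $c\,\nloc$ and $2c$. The second step requires rescaling the function to $[0,1]$, which the output layer undoes. Remark~\ref{rem:average} shows that no rescaling is needed if the division of \cite{HHY} is allowed.

The first layer and the test by the sum of its outputs are taken from \cite{HHY}. That powers of linear forms span the homogeneous polynomials is classical \cite{Reznick}. It has been used for networks in \cite{HMX,HJX}, and we include its proof. Switching off a rectifier with a binary signal is also a known device; see \cite[Proposition~2.8]{Longo} and, closest to our use, \cite[Lemma~3]{HJX}. Choosing the first set that contains a point is the usual way to make a cover disjoint. What we add is the homogeneous reading of the first layer, and the observation that this choice costs no extra layer or neuron.

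Section~\ref{sec:net} contains the proof, first for linear and then for higher-order elements. Section~\ref{sec:app} gives examples, and Section~\ref{sec:con} concludes.

\section{Construction of the mesh-induced network}\label{sec:net}

After fixing notation, we treat linear elements, where the assembly is the only issue. Higher degrees require two more layers inside each block and use the same assembly.

\subsection{Lagrange finite element spaces and barycentric coordinates}

Let $\Th=\{K_k\}_{k=1}^c$ be a mesh of $\Omega\subset\R^d$ by closed nondegenerate $d$-simplices, numbered in any order. The domain $\Omega$ may be taken with or without its boundary. Write $P_p$ for the polynomials of degree at most $p$ on $\R^d$. The Lagrange space $V_h^p$ consists of the continuous functions $u_h$ on $\Omega$ that agree on each $K_k\cap\Omega$ with some $q_k\in P_p$. Let $\phi_{k,1},\dots,\phi_{k,\nloc}\in P_p$ be the nodal basis of $K_k$, and let $u_{g_k(i)}$ be the nodal values of $u_h$, where $g_k$ is the local-to-global index map. Of this basis we use only
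\begin{equation}\label{eq:basis}
\sum_i\phi_{k,i}=1,\qquad \sum_i u_{g_k(i)}\phi_{k,i}=q_k .
\end{equation}

The activations are
\[
\sigma_r(t)=\max\{t,0\}^r\quad(r=1,2,\dots),\qquad
\sigma_c(t)=\begin{cases}1,&t\le1,\\0,&t>1,\end{cases}
\]
where the subscript of the cell activation $\sigma_c$ is only a label. In an architecture, $(n,\sigma)$ stands for $n$ neurons, each applying $\sigma$ to an affine function of the previous layer. A bare number after the input dimension stands for an affine layer. As in \cite{HHY}, the layer $(2c,\sigma_c)$ is mixed: each element has one neuron with activation $\sigma_c$ and one affine neuron, which carries the local value.

Our networks are \emph{mesh-induced and sparsely connected} in the following sense. The hidden neurons form one block per element, the first affine map of a block gives the barycentric coordinates of its element, and two blocks are linked only if their elements intersect.

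Let $a_{k,1},\dots,a_{k,d+1}$ be the vertices of $K_k$. Its barycentric coordinates $\lambda_{k,i}$ are the affine functions on $\R^d$ with $\sum_i\lambda_{k,i}(x)=1$ and $\sum_i\lambda_{k,i}(x)a_{k,i}=x$. They are all nonnegative exactly on $K_k$. The first hidden layer is
\[
z_{k,i}=\sigma_1(\lambda_{k,i}(x)),\qquad 1\le k\le c,\quad 1\le i\le d+1 .
\]
Put $s_k=\sum_i z_{k,i}$. Since $\sigma_1(t)\ge t$, with equality exactly when $t\ge0$,
\begin{equation}\label{eq:s}
s_k\ge1,\quad\text{with equality if and only if } x\in K_k .
\end{equation}
The numbers $z_{k,i}/s_k$ are therefore the barycentric coordinates of a point
\begin{equation}\label{eq:pi}
\pi_k(x)=\frac1{s_k}\sum_i z_{k,i}\,a_{k,i}\in K_k,\qquad\text{and}\qquad \pi_k(x)=x\ \text{ for } x\in K_k .
\end{equation}
This point appears only in the analysis. The network does not compute it.

\subsection{Network architecture for linear Lagrange elements}

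\begin{proposition}[Linear elements]\label{prop:lin}
Let $\Th$ be a simplicial mesh of $\Omega\subset\R^d$ with $c$ elements. Every $u_h\in V_h^1$ agrees at every point of $\Omega$ with a mesh-induced sparsely connected network $u_\theta$ of architecture
\[
\bigl[d,\ (c(d+1),\sigma_1),\ (2c,\sigma_c),\ (2c,\sigma_2),\ 1\bigr].
\]
Adding neurons with zero weights gives the architecture $N^{(1)}_{\mathrm{nn}}$.
\end{proposition}

\begin{proof}
The output layer can undo an affine rescaling of $u_h$, so we may assume that $0\le q_k\le1$ on $K_k$ for every $k$. For linear elements $\phi_{k,i}=\lambda_{k,i}$, and hence $z_{k,i}=s_k\,\phi_{k,i}(\pi_k(x))$. Take as second hidden layer
\[
\alpha_k=\sigma_c\Bigl(\sum_i z_{k,i}\Bigr)=\sigma_c(s_k),\qquad
y_k=\sum_i u_{g_k(i)}z_{k,i}=s_k\,q_k(\pi_k(x)).
\]
By \eqref{eq:s} and \eqref{eq:pi},
\begin{equation}\label{eq:local}
\alpha_k \text{ is the indicator of } K_k,\qquad y_k\ge0\ \text{ on }\R^d,\qquad y_k=q_k\le1\ \text{ on }K_k .
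\end{equation}
Define
\begin{equation}\label{eq:out}
\beta_k=\alpha_k-\sum_{\substack{j<k\\ K_j\cap K_k\ne\emptyset}}\alpha_j,\qquad
u_\theta=\frac32+\frac12\sum_{k=1}^c\bigl[\sigma_2(\beta_k-y_k)-\sigma_2(2\beta_k-y_k)\bigr].
\end{equation}
The $2c$ arguments of $\sigma_2$ are linear in the $\alpha_j$ and $y_j$, so \eqref{eq:out} is a layer $(2c,\sigma_2)$ followed by the output.

Fix $x\in\Omega$, and let $m$ be the least index with $x\in K_m$. If $k\ne m$, then $\beta_k\le0$: either $\alpha_k=0$, or $x\in K_m\cap K_k$ and $\alpha_m=1$ is subtracted. Since $y_k\ge0$, the $k$th bracket in \eqref{eq:out} vanishes. For $k=m$ we have $\beta_m=1$ and $y_m=q_m(x)\le1$. Therefore
\[
u_\theta(x)=\frac32+\frac12\bigl[(1-y_m)^2-(2-y_m)^2\bigr]=y_m=q_m(x)=u_h(x).\qedhere
\]
\end{proof}

\subsection{Network architecture for higher-order Lagrange elements}

\begin{proposition}[Elements of degree $p$]\label{prop:high}
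Let $\Th$ be a simplicial mesh of $\Omega\subset\R^d$ with $c$ elements, and let $p\ge1$. Every $u_h\in V_h^p$ agrees at every point of $\Omega$ with a mesh-induced sparsely connected network $u_\theta$ of architecture
\[
\bigl[d,\ (c(d+1),\sigma_1),\ (c\,\nloc,\sigma_p),\ c\,\nloc,\ (2c,\sigma_c),\ (2c,\sigma_2),\ 1\bigr].
\]
Adding neurons with zero weights gives the architecture \eqref{eq:arch}.
\end{proposition}

We need one fact from linear algebra. Let $H_p$ be the space of homogeneous polynomials of degree $p$ in $z\in\R^{d+1}$. Its dimension is $\nloc$.

\begin{lemma}\label{lem:powers}
The space $H_p$ has a basis $(t_r\cdot z)^p$, $r=1,\dots,\nloc$, with all $t_r\in[0,\infty)^{d+1}$.
\end{lemma}

\begin{proof}
Suppose that a linear functional $L$ on $H_p$ annihilates $(t\cdot z)^p$ for every $t\in[0,\infty)^{d+1}$. Then the polynomial
\[
f(t)=L\bigl((t\cdot z)^p\bigr)=\sum_{|\mu|=p}\frac{p!}{\mu!}\,L(z^\mu)\,t^\mu
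\]
vanishes on an open set. So $L(z^\mu)=0$ for all $\mu$, that is, $L=0$. These powers therefore span $H_p$, and we select a basis among them.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:high}]
Rescale $u_h$ as before, and put
\[
\psi_{k,i}=s_k^p\,\phi_{k,i}(\pi_k(x)),\qquad i=1,\dots,\nloc .
\]
Both $s_k$ and $s_k\pi_k(x)$ are linear in $z_k=(z_{k,1},\dots,z_{k,d+1})$, and $\phi_{k,i}$ has degree at most $p$. Hence $\psi_{k,i}$ is a homogeneous polynomial of degree $p$ in $z_k$. By Lemma~\ref{lem:powers} it is a linear combination of the powers $(t_r\cdot z_k)^p$, and these equal $\sigma_p(t_r\cdot z_k)$ because $t_r$ and $z_k$ are nonnegative. We may thus take the $\sigma_p(t_r\cdot z_k)$ as second hidden layer and the $\psi_{k,i}$ as third. As fourth take
\[
\alpha_k=\sigma_c\Bigl(\sum_i\psi_{k,i}\Bigr)=\sigma_c(s_k^p),\qquad
y_k=\sum_i u_{g_k(i)}\psi_{k,i}=s_k^p\,q_k(\pi_k(x)),
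\]
where we used \eqref{eq:basis}. By \eqref{eq:s} and \eqref{eq:pi}, these satisfy \eqref{eq:local}. The evaluation of \eqref{eq:out} used nothing else, so it again gives $u_\theta=u_h$ on $\Omega$.
\end{proof}

This completes the proof of the theorem. The following remarks describe the parameters of the network.

\begin{remark}[Weights and sparsity]
One explicit choice of the $t_r$ is the set of multi-indices $\nu\in\mathbb N_0^{d+1}$ with $|\nu|=p$; compare \cite[Lemma~2]{HJX}. These are the Lagrange nodes of the simplex $\{t\ge0:\sum_it_i=p\}$. If the homogeneous polynomial $f$ above vanishes at them, it vanishes on that simplex and hence on the orthant.

The only links between blocks come from the sums in $\beta_k$. On a conforming mesh with at most $\Delta$ elements at each vertex, each sum has at most $(d+1)\Delta$ terms. The network then has $O(c)$ nonzero parameters, with a constant depending only on $d$, $p$ and $\Delta$. Shape regularity bounds $\Delta$; see \cite[Remark~1.1]{OS}.
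\end{remark}

\begin{remark}[Dependence on $u_h$]\label{rem:average}
Write the rescaling as $u_h=A+Bv_h$, with $v_h\in V_h^p$ and $0\le v_h\le1$. The network depends on $u_h$ only through the shared nodal values of $v_h$ and the two output constants $A$ and $B$. As $v_h$ varies subject to these bounds and $A,B$ vary over $\R$, the outputs on $\Omega$ form exactly the space $V_h^p$.

Without rescaling, $\alpha_k$ is still the indicator of $K_k$, and $y_k=q_k$ still holds on $K_k$. If the division $\widetilde\alpha_k=\alpha_k/\sum_j\alpha_j$ is allowed, one may therefore finish as in \cite{HHY}, with $u_h=\sum_k\widetilde\alpha_ky_k$. Each product takes four $\sigma_2$ neurons, since $4ab=(a+b)^2-(a-b)^2$ and $t^2=\sigma_2(t)+\sigma_2(-t)$. In that version the nodal values are unconstrained and are the only weights that depend on $u_h$.
\end{remark}

\subsection{Differentiability}

Adopt the backward rules of \cite{HHY}, namely $\sigma_c'\equiv0$ and $\sigma_1'(0)=1$. Then backpropagation at $x\in\Omega$ returns $\nabla q_m(x)$, where $K_m$ is the first element containing $x$.

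Indeed, every $\beta_k$ has zero derivative. The brackets with $k\ne m$ in \eqref{eq:out} contribute nothing, because $\sigma_2'$ vanishes on $(-\infty,0]$. In block $m$ all arguments of $\sigma_1$, $\sigma_p$ and $\sigma_2$ are nonnegative, so these activations have the values and derivatives of $t$, $t^p$ and $t^2$. After this replacement, with $\beta_m=1$ and the other brackets dropped, the output is a polynomial that equals $q_m$ on $K_m$, and hence everywhere.

Inside an element the result is $\nabla u_h(x)$. On a shared face it is the gradient from the first element, whereas the network of \cite{HHY} returns the average over the adjacent elements.

\section{Application}\label{sec:app}

We first work through a small case and then record two further uses of the selectors $\beta_k$.

\begin{example}[Quadratic elements on an interval]
Let $d=1$ and $p=2$, and omit the element index. Three neurons,
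\[
w_1=\sigma_2(z_1),\qquad w_2=\sigma_2(z_2),\qquad w_3=\sigma_2(z_1+z_2),
\]
replace the twelve per element in \eqref{eq:arch}. The basis functions $\lambda_1(2\lambda_1-1)$, $\lambda_2(2\lambda_2-1)$ and $4\lambda_1\lambda_2$ become
\[
\psi_1=\tfrac12(3w_1+w_2-w_3),\qquad \psi_2=\tfrac12(w_1+3w_2-w_3),\qquad \psi_3=2(w_3-w_1-w_2),
\]
whose sum is $w_3=s^2$. For $K_1=[0,1]$, $K_2=[1,2]$, $q_1=x^2$ and $q_2=(2-x)^2$, the network takes the following values.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|ccc|c}
x&(\alpha_1,\alpha_2)&(\beta_1,\beta_2)&(y_1,y_2)&u_\theta(x)\\ \hline
1/2&(1,0)&(1,-1)&(1/4,\,9/4)&1/4\\
1&(1,1)&(1,0)&(1,\,1)&1\\
3/2&(0,1)&(0,1)&(9/4,\,1/4)&1/4
\end{array}
\]
At the common vertex both indicators equal one, and only $K_1$ is selected.
\end{example}

\begin{example}[Hanging nodes and discontinuous functions]
The proofs never use that elements meet face to face, and they use continuity only in the final equality $q_m(x)=u_h(x)$. Both propositions therefore hold on meshes with hanging nodes, with the nodal values of $q_k$ as the weights of block $k$. If the $q_k\in P_p$ are chosen independently, the network represents the discontinuous function that takes at each point the value from the first element containing it.
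\end{example}

\begin{example}[Hidden layers independent of $u_h$]
If the order of the layers is not prescribed, one $\sigma_p$ layer can both select and evaluate, as in \cite[Lemma~3]{HJX}. Scale the $t_r$ into $[0,1]^{d+1}$ and let $\mathbf 1=(1,\dots,1)$. For $x\in\Omega$, with $m$ as above and $\lambda_m=(\lambda_{m,i})_i$,
\[
\sigma_p\bigl(\beta_k-(\mathbf 1-t_r)\cdot z_k\bigr)=
\begin{cases}(t_r\cdot\lambda_m(x))^p,&k=m,\\[2pt] 0,&k\ne m.\end{cases}
\]
The first case holds because $\beta_m=s_m=1$, and the second because $\beta_k\le0$. The powers $(t_r\cdot\lambda_m)^p$ span $P_p$ by Lemma~\ref{lem:powers}, so every $u_h\in V_h^p$ is a linear combination of these $c\,\nloc$ neurons. This network has three hidden layers, the second of which computes $\alpha_k=\sigma_c(s_k)$ and passes $z_k$ on unchanged. Only its output weights depend on $u_h$, and no rescaling is needed.
\end{example}

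\section{Conclusion}\label{sec:con}

The representation theorem of \cite{HHY} follows from two observations. Each block computes $s_k^p$ and $s_k^p\,q_k(\pi_k(x))$ as homogeneous polynomials in its rectified barycentric coordinates. Formula \eqref{eq:out} then keeps the first block whose element contains $x$. Points on faces, edges and vertices are covered by the same calculation as interior points.

We have not tried to minimize depth, for which see \cite{HJX,HuXu}. All identities here are in exact arithmetic. Since the element test is the equality $s_k=1$, a floating-point implementation needs a tolerance, and its effect remains to be analyzed.

\end{document}
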